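# Minimax bounds for regression analysis with many synchronous and asynchronous longitudinal covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear models, one coefficient can be estimated at the parametric rate even when the number of controls is proportional to the sample size $n$. We study what happens when $p$ covariates are measured together with a longitudinal response, $q$ covariates are measured at other times, and the two sets may be correlated. We assume a fixed number of visits, errors that are contemporaneously uncorrelated with the covariates, and dimension-free bounds on fourth moments, conditioning and smoothness of second moments. We also require $p+q$ to be at most a small multiple of $n$. For smoothness of order two and $p\asymp q$, the minimax error for a synchronous coefficient is $n^{-2/5}\exp\{\Theta((q/n)^{2/3}\log n)\}$, up to constant factors. Thus the $n^{2/5}$ rate is attainable if and only if $q=O\{n/(\log n)^{3/2}\}$, and a power of $n$ is lost in proportional dimension. For fixed $p$ and uniform visit times we find the exact order of the error, and the loss is at most a factor $(\log n)^{3/5}$. The lower bounds hold for stationary Gaussian processes.

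## 1 Introduction

The Frisch-Waugh-Lovell (FWL) theorem computes a regression coefficient by first projecting out the other covariates (Frisch and Waugh, 1933; Lovell, 1963). This adjustment is statistically cheap. Root $n$ inference remains possible when the number of controls is a fraction of the sample size (Cattaneo et al., 2018). Is adjustment still cheap when some controls are measured at different times from the response? How many such controls can be used before the rate deteriorates?

For asynchronous longitudinal data, Cao et al. (2015) weighted each pair of response and covariate measurements by a kernel in their time difference. With two derivatives, the rate of convergence approaches $n^{2/5}$. Sun et al. (2023) introduced the mixed setting, with a synchronous covariate vector $X(t)$ and an asynchronous one $Z(t)$, and Liu et al. (2023) treated varying coefficients. Chang et al. (2023) obtained a root $n$ rate by reconstructing covariate trajectories, under a stronger model than the one used here.

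Sun et al. (2023) showed that the coefficient of $X(t)$ is estimable at the root $n$ rate if $X(t)$ and $Z(t)$ are uncorrelated, which is their condition (C2). Without (C2), they fit both sets of covariates at once by kernel weighting, and they conjectured that an FWL strategy would work at a slower rate. Their theory is for fixed dimensions $p$ and $q$. Their simultaneous estimator uses only $O_p(nh)$ pairs at bandwidth $h$. For $h=O(n^{-1/5})$, its Gram matrix is therefore singular once $p+q\gg n^{4/5}$.

In this paper, we determine how far estimation without (C2) can be improved, for dimensions up to a small multiple of $n$ and under conditions (A1)–(A3) below. With two derivatives, a multiscale estimator keeps the $n^{2/5}$ rate up to dimension $n/(\log n)^{3/2}$. When $p=O(q)$, no estimator keeps it beyond that dimension. When $p$ and $q$ are both close to $\kappa n$, the exponent $2/5$ drops by an amount of order $\kappa^{2/3}$. When $p$ is fixed and visit times are uniform, an FWL strategy is minimax rate optimal and the loss is only logarithmic. We are not aware of earlier minimax bounds for this model in growing dimension.

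Our estimators build on U-statistic expansions of an inverse Gram matrix (Robins et al., 2008; Liu et al., 2017; Kong and Valiant, 2018; Liu et al., 2026). Discarding products of fine scales is also an idea of Robins et al. (2008). The lower bound borrows a second moment argument (Banks et al., 2018) and the cavity method (see Lelarge and Miolane, 2019) from spiked matrix models. Its new ingredient is a chain of about $\log n$ hidden directions that alternate between the two sets of covariates and are linked at different time scales.

Section 2 gives the model and two estimators. Section 3 gives the lower bound and its consequences, and Section 4 concludes. All proofs are in the Appendix.

## 2 Estimation with many longitudinal covariates

### 2.1 Model and conditions

Consider the marginal model
$$Y(t)=\alpha+X(t)^T\beta+Z(t)^T\gamma+\epsilon(t),\qquad t\in[0,1],\tag{2.1}$$
where $X(t)\in\mathbb R^p$, $Z(t)\in\mathbb R^q$ and $p,q\ge1$. No sparsity is assumed. We have $n$ independent and identically distributed subjects. For each, $(Y,X)$ is observed at times $T_1,\dots,T_M$ and $Z$ at times $S_1,\dots,S_L$, where $M,L\ge1$ are fixed. The times need not be ordered. Let $\eta(t,s)$ be the density of $(T_1,S_1)$.

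Write $\theta=(\alpha,\beta^T,\gamma^T)^T$, $d=p+q+1$,
$$W(t,s)=\{1,X(t)^T,Z(s)^T\}^T,\qquad V(t,s)=\{Y(t),W(t,s)^T\}^T,$$
and
$$G(u)=\int_u^1E\{V(t,t-u)V(t,t-u)^T\}\,\eta(t,t-u)\,dt,\qquad 0\le u\le1 .$$
Let $A(u)$ be the $(W,W)$ block of $G(u)$ and $b(u)$ its $(W,Y)$ block. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Fix $r\ge1$ and $\Lambda\ge10$, and put $r_0=\lceil r\rceil-1$. We need the following conditions.

(A1) The visit times are independent of the processes, and $E\{W(t,t)\epsilon(t)\}=0$ for every $t$.

(A2) $\eta\le\Lambda$, $A(0)\succeq\Lambda^{-1}I$, and $E\{a^TV(t,s)\}^4\le\Lambda$ for all $t,s$ and all unit vectors $a$.

(A3) $G$ has $r_0$ derivatives on $[0,1]$, and $\|G^{(r_0)}(u)-G^{(r_0)}(v)\|\le\Lambda|u-v|^{r-r_0}$.

Condition (A1) restricts only equal times and gives $\theta=A(0)^{-1}b(0)$. For $r=2$, (A3) is a dimension-free analogue of the smoothness in (C8), (C9) and (C11) of Sun et al. (2023), applied to the response as well as the covariates. The density $\eta$ is unknown, and all moments may vary with time.

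Define the minimax error for the first synchronous coefficient,
$$\mathcal E_n(p,q)=\inf_{\hat\beta_1}\sup\{E(\hat\beta_1-\beta_1)^2\}^{1/2},$$
where the supremum is over laws satisfying (A1)–(A3). Let $\mathcal E_n^u(p,q)\le\mathcal E_n(p,q)$ be the same quantity when all visit times are independent and uniform. Dimension enters the results through
$$\lambda_n(k)=(k/n)^{r/(r+1)}\log n .$$
Positive constants $c$ and $C$ depend only on $r,\Lambda,M,L$ and the kernel below, unless stated otherwise.

### 2.2 A multiscale approach

We use one pair of visits per subject. Put $U=T_1-S_1$ and $V=V(T_1,S_1)$, and replace $V$ by zero if $|V|>n^{3/4}$. Write $O=(U,V)$, with $Y$ and $W$ denoting the components of $V$. For functions $F_k,\dots,F_0$, let $\mathbb U(F_k,\dots,F_0)$ be the average of $F_k(O_{i_k})\cdots F_0(O_{i_0})$ over all tuples of distinct subjects.

Let $K$ be a bounded kernel supported on $[0,1]$, with $\int K=1$ and $\int u^kK(u)du=0$ for $1\le k\le r_0$. Write $K_h=h^{-1}K(\cdot/h)$ and set
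$$\rho=\max\{(d/n)^{r/(r+1)},1/\log n\},\qquad h_j=\rho^{1/r}2^{-j},$$
$$D_0=K_{h_0},\qquad D_j=K_{h_j}-K_{h_{j-1}}\quad(j\ge1).$$
We call $j$ the level. With $\omega=\Lambda^{-2}$, define
$$H_j(O)=1\{j=0\}I-\omega D_j(U)WW^T,\qquad g_j(O)=\omega D_j(U)WY .$$
Let $J$ be the largest integer with $h_J\ge n^{-1/(2r+1)}$, and let $k_n=\lceil(\log n)^2\rceil$. The estimator is
$$\hat\theta=\sum_{k=0}^{k_n}\ \sum_{j_0+\dots+j_k\le J}\mathbb U(H_{j_k},\dots,H_{j_1},g_{j_0}).\tag{2.2}$$
It estimates the Neumann series for $A(0)^{-1}b(0)$ term by term. The constraint on the sum of the levels lets one factor use a small bandwidth only when the others use large ones.

**Theorem 1.** *Under (A1)–(A3), if $n\ge C$ and $p+q\le cn$, then for every unit vector $a$,*
$$[E\{a^T(\hat\theta-\theta)\}^2]^{1/2}\le Cn^{-r/(2r+1)}\exp\{C\lambda_n(p+q)\}.$$

The bound covers each coordinate of $\beta$ and of $\gamma$.

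### 2.3 An FWL approach

Suppose that $p$ is fixed and the visit times are independent and uniform. Split $V$ into $V_*=(Y,1,X^T)^T$ and $Z$, and split $G(0)$ into the corresponding blocks $G_{11},G_{12},G_{22}$. By the FWL theorem, $(\alpha,\beta)$ solves the normal equations of the matrix
$$\mathcal S=G_{11}-G_{12}G_{22}^{-1}G_{12}^T.$$
The blocks $G_{11}$ and $G_{22}$ are now ordinary second moments and need no smoothing.

Let $J$ be the largest integer with $h_J\ge\{n(1+\rho\log n)\}^{-1/(2r+1)}$. Estimate $G_{11}$ by the sample mean of $V_*V_*^T$, and estimate $G_{12}G_{22}^{-1}G_{12}^T$ by
$$\sum_{k=0}^{k_n}\sum_{j+j'\le J}\mathbb U\{D_j(U)V_*Z^T,\ \underbrace{I-\omega ZZ^T,\dots,I-\omega ZZ^T}_{k},\ \omega D_{j'}(U)ZV_*^T\}.\tag{2.3}$$
This gives $\hat{\mathcal S}$. Let $\hat\beta_F$ come from the normal equations of $\hat{\mathcal S}$ if its $(1,X)$ block has smallest singular value at least $1/(2\Lambda)$. Otherwise set $\hat\beta_F=0$.

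**Theorem 2.** *Under (A1)–(A3) with independent uniform visit times, if $n\ge C$ and $q\le cn$, then*
$$(E|\hat\beta_F-\beta|^2)^{1/2}\le Cn^{-r/(2r+1)}\{1+\lambda_n(q)\}^{(r+1)/(2r+1)}.$$
*Here the constants may also depend on $p$.*

## 3 Limits on estimation

### 3.1 A lower bound

The following theorem is the main result.

**Theorem 3.** *If $n\ge C$ and $p+q\le n$, then*
$$\mathcal E_n^u(p,q)\ge cn^{-r/(2r+1)}\max\Big[\{1+\lambda_n(q)\}^{(r+1)/(2r+1)},\ \exp\{c\lambda_n(\min(p,q))\}\Big].$$
*The bound already holds over the stationary Gaussian laws satisfying (A1)–(A3). For every estimator, one of these laws gives an error of this size with probability at least $1/3$.*

The construction links $X_1$ to $Y$ through chains of hidden directions, alternately in the space of $Z$ and the space of $X$. Each link is a bump in the cross-covariance near lag zero. Many chains have the same product of bandwidths, and their contributions to $\beta_1$ add up. The directions are unknown, so these contributions are hard to detect. Long chains need high dimension on both sides, which is why the exponential term involves $\min(p,q)$.

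### 3.2 Consequences

We state the consequences for $r=2$, the smoothness used by Sun et al. (2023). They follow directly from Theorems 1–3.

**Corollary 1.** *Let $r=2$ and $p+q\le cn$.*

*(i) If $p=O(q)$, then $\mathcal E_n(p,q)=O(n^{-2/5})$ if and only if $q=O\{n/(\log n)^{3/2}\}$.*

*(ii) If $p=q=\lfloor\kappa n\rfloor$ for a fixed $\kappa>0$, then for all large $n$,*
$$n^{-2/5+c\kappa^{2/3}}\le\mathcal E_n^u(p,q)\le\mathcal E_n(p,q)\le n^{-2/5+C\kappa^{2/3}}.$$

*(iii) If $p$ is fixed, then, with constants depending on $p$,*
$$\mathcal E_n^u(p,q)\asymp n^{-2/5}\{1+(q/n)^{2/3}\log n\}^{3/5}.$$

Part (iii) makes the FWL conjecture of Sun et al. (2023) precise in this model and identifies the best rate. Part (ii) shows that the exponent $2/5$ fails for every $\kappa>0$ in this range, however small.

For stationary Gaussian laws, least squares attains the root $n$ rate throughout this range if $Z$ is synchronous. It also does so if (C2) holds and $Z$ is omitted. The loss in Corollary 1 therefore requires both asynchrony and possible correlation between the two sets of covariates.

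## 4 Concluding remarks

We have located the dimension at which adjustment for asynchronous covariates begins to cost more than it does in fixed dimension. Theorems 1 and 3 match up to constants in the exponent when $p\asymp q$. Theorems 2 and 3 match up to a constant factor when $p$ is fixed and visit times are uniform. We have not found the exact exponent in Corollary 1(ii), or a matching upper bound for every intermediate $p$.

The lower bound concerns the class (A1)–(A3). Its errors are independent of the current covariates but may be correlated with covariates at other times. Also, no uniform smoothness is imposed on the serial covariances within each set of variables. Stronger assumptions of either kind may permit faster rates. The estimators use $r$ and $\Lambda$ and involve U-statistics of growing order. They serve as benchmarks, and we have not studied their computation.

## Appendix A: Proofs of main results

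Throughout, $n$ is large.

### A.1 Proof of Theorem 1

By (A2), $P(|V(t,s)|>n^{3/4})\le\Lambda(d+1)^2/n^3\le C/n$. By the Cauchy–Schwarz inequality, truncation changes each conditional second moment matrix by $O(n^{-1/2})$ in norm. It preserves the fourth moment bound. For either choice of $J$ in Section 2, we have $J\le C\log n$ and $n^{-1/2}\le h_J^r$. Hence (A3) gives
$$\|E\{K_{h_j}(U)VV^T\}-G(0)\|\le Ch_j^r=C\rho2^{-rj},\qquad0\le j\le J.\tag{A.1}$$
Also $|D_j|\le C/h_j$ and $E|D_j(U)|\le C$.

We first prove a variance bound. Write $F^\circ=F-EF$.

**Lemma 1.** *Let $m\le k_n+2$ and $J'\le J$. For $1\le l\le m$ and $0\le j\le J$, let $F_{lj}(O)=D_{lj}(U)VV^T$, where $|D_{lj}|\le C/h_j$ and $E|D_{lj}(U)|\le C$. Suppose that for each $t\le J$, at most $\nu$ tuples $(j_1,\dots,j_m)$ with sum $t$ have every $D_{lj_l}\not\equiv0$. Let the vectors $a,b$ and matrices $B_1,\dots,B_{m-1}$ be nonrandom with norms at most one. Then*
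$$\mathbb V=\sum_{j_1+\dots+j_m\le J'}\mathbb U(a^TF^\circ_{mj_m},B_{m-1}F^\circ_{m-1,j_{m-1}},\dots,B_1F^\circ_{1j_1}b)$$
*satisfies $E\mathbb V^2\le C^m\rho^{m-1}\nu/(nh_J)$.*

*Proof.* Put $B_m=a^T$ and $\Psi_{0t}=b1\{t=0\}$. Define recursively
$$\Psi_{lt}(O_1,\dots,O_l)=\sum_{i=1}^l\sum_{j\le t}B_lF_{lj}(O_i)\Psi_{l-1,t-j}(O_{-i}),$$
where $O_{-i}$ omits $O_i$. Then $\Psi_{mt}$ is the uncentered kernel of total level $t$, summed over all permutations of its arguments. Centering each argument is an orthogonal projection that commutes with permutations. The variance formula for degenerate U-statistics therefore gives
$$E\mathbb V^2\le\frac{E(\sum_{t\le J'}\Psi_{mt})^2}{m!\,n(n-1)\cdots(n-m+1)}.\tag{A.2}$$

Fix $l,t$. Write $\psi_j=\Psi_{l-1,t-j}$ and $N_{lt}=\sum_jh_j^{-1}E|\psi_j|^2$, summing over $j$ with $D_{lj}\not\equiv0$. We have
$$E|D_{lj}D_{lj'}|\le C(h_jh_{j'})^{-1/2}2^{-|j-j'|/2}.$$
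Together with (A2), this gives
$$E\Big|\sum_jF_{lj}(O_1)\psi_j(O_{-1})\Big|^2\le CdN_{lt},\qquad E\Big\{\sum_ja^TF_{lj}(O_1)\psi_j(O_{-1})\Big\}^2\le CN_{lt}.\tag{A.3}$$

For $l<m$, discard the contraction $B_l$ and expand the square in $E|\Psi_{lt}|^2$. Each cross term between $i=1$ and $i=2$ has the form
$$E\big[D_{lj}(U_1)D_{lj'}(U_2)(V_1^TV_2)\{V_1^T\psi_j(O_{-1})\}\{V_2^T\psi_{j'}(O_{-2})\}\big].$$
Apply the Cauchy–Schwarz inequality with weight $|D_{lj}(U_1)D_{lj'}(U_2)V_1^TV_2|$. In the factor containing $\psi_j$, integrate over $O_1$ first, and then use $|V_2|\le n^{3/4}$ and $|D_{lj'}|\le C/h_{j'}$. This factor is at most $Cn^{3/4}h_{j'}^{-1}E|\psi_j|^2$. The other factor is symmetric. Summing over $j,j'$ bounds the cross terms for one pair of indices by $Cn^{3/4}(J+1)N_{lt}$.

Put $d_*=n\rho h_0$. Then $d_*\ge d$ and $d_*\ge n/(\log n)^2\ge m(J+1)n^{3/4}$. Consequently
$$E|\Psi_{lt}|^2\le Cld_*N_{lt}\qquad(l<m).$$
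At the last step, the second bound in (A.3) gives $E\Psi_{mt}^2\le Cm^2N_{mt}$. Iterating,
$$E\Psi_{mt}^2\le C^mm!\,d_*^{m-1}h_0^{-m}2^t\nu .$$
Sum the square roots over $t\le J'$ and substitute in (A.2), using $n-m+1\ge n/2$. ∎

*Bias.* By (A2), the eigenvalues of $\omega A(0)$ lie in $[\Lambda^{-3},1]$. When $\rho$ is small, (A.1) gives
$$\sum_{j=0}^J\|EH_j\|\le1-c,\qquad|Eg_0|\le C,\qquad\|EH_j\|+|Eg_j|\le C\rho2^{-rj}\quad(1\le j\le J).\tag{A.4}$$
Sum the products $EH_{j_k}\cdots EH_{j_1}Eg_{j_0}$ over all $k\ge0$ and all levels at most $J$. The result is
$$[E\{K_{h_J}(U)WW^T\}]^{-1}E\{K_{h_J}(U)WY\}=\theta+O(h_J^r).$$

The terms with $k>k_n$ contribute $O\{(1-c)^{k_n}\}=o(n^{-1})$. For terms of total level $t\ge1$, let $m$ be the number of positive levels and sum over the factors of level zero. Their total norm is at most
$$2^{-rt}\sum_{m\ge1}\binom{t-1}{m-1}(C\rho)^m=C\rho2^{-rt}(1+C\rho)^{t-1}.$$
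Summing over $t>J$ shows that $|E\hat\theta-\theta|\le Ch_J^re^{C\rho J}$.

*Variance.* Write each factor in (2.2) as its mean plus its centered part. Terms with different numbers $m$ of centered factors are orthogonal.

Fix $m\ge1$, the positions of the mean factors, and their levels. The remaining sum has the form in Lemma 1, with $\nu=\binom{J+m-1}{m-1}$, because $WW^T$ and $WY$ are submatrices of $VV^T$. The mean factors lie in at most $m+1$ gaps. By (A.4), the products of their norms sum to at most $C^{m+1}$ over all configurations. The triangle inequality and Lemma 1 give
$$\operatorname{var}(a^T\hat\theta)\le\frac C{nh_J}\sum_{m\ge1}\binom{J+m-1}{m-1}(C\rho)^{m-1}=\frac{C(1-C\rho)^{-J-1}}{nh_J}\le\frac{Ce^{C\rho J}}{nh_J}.$$
Since $h_J\asymp n^{-1/(2r+1)}$ and $\rho J\le C\{1+\lambda_n(p+q)\}$, the theorem follows. ∎

### A.2 Proof of Theorem 2

Consider the expectation of (2.3). Summing over all $k\ge0$ and all $j,j'\le J$ would give $G_{12}G_{22}^{-1}G_{12}^T+O(h_J^r)$, by (A.1). The terms with $k>k_n$ are again negligible. The omitted pairs with $j+j'>J$ have $j,j'\ge1$, so they contribute at most $C\rho^2J2^{-rJ}=C\rho Jh_J^r$.

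For each entry of (2.3), repeat the variance argument above. The middle factors have level zero, with weight function $1$. Only the two end factors can have positive levels. Thus $\nu=1$ for $m=1$ and $\nu\le J+1$ for $m\ge2$, and the variance is at most $C(1+\rho J)/(nh_J)$. The estimate of $G_{11}$ has mean squared error $O(n^{-1})$. Therefore
$$E\|\hat{\mathcal S}-\mathcal S\|^2\le C(1+\rho J)^2h_J^{2r}+\frac{C(1+\rho J)}{nh_J}\le Cn^{-2r/(2r+1)}\{1+\lambda_n(q)\}^{(2r+2)/(2r+1)}.$$

The $(1,X)$ block of $\mathcal S$ has eigenvalues at least $1/\Lambda$, and $|\theta|\le C$. If the normal equations are solved, then $|\hat\beta_F-\beta|\le C\|\hat{\mathcal S}-\mathcal S\|$. Otherwise $\|\hat{\mathcal S}-\mathcal S\|\ge1/(2\Lambda)$, and the same inequality holds. ∎

### A.3 Proof of Theorem 3

Let $\delta>0$ be a small constant, chosen last. Constants $C$ in this proof do not depend on $\delta$. Let $\phi$ be smooth and even, with $0\le\phi\le1$, $\phi=1$ on $[-1/2,1/2]$, and support in $[-1,1]$. Put $\phi_h(u)=\delta h^r\phi(u/h)$.

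#### Step 1. Gaussian laws and a reduction to independent pairs

We use centered stationary Gaussian processes in which $\{Y(t),X(t)\}$ and $Z(t)$ each have identity covariance. Their cross-covariance at lag $u$ has the form
$$\mathcal C(u)=\sum_h\phi_h(u)E_h,\qquad\|E_h\|\le2 .$$
Here $h$ runs through at most three geometric sequences of ratio $1/2$ in $[n^{-1/(2r+1)},1]$.

Such processes exist. Write $\phi(u)=\int e^{i\vartheta u}\hat\phi(\vartheta)d\vartheta$. The function $\sum_h2\delta h^{r+1}|\hat\phi(h\vartheta)|$ dominates the norm of the cross-spectrum and has integral at most $C\delta\le1/2$. Use this function, times the identity, as the spectral density of both blocks. Then bring each variance to one by adding independent processes with correlation $\exp(-n^6u^2)$. We use the same serial covariances under both hypotheses below.

Regression of $Y(t)$ on $W(t,t)$ gives (2.1) and (A1). Since $\|\mathcal C\|\le C\delta$, (A2) holds. For $1\le k\le r_0+1$, the $k$th derivative of $\phi_h$ is supported on $h/2\le|u|\le h$, so
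$$\|\mathcal C^{(k)}(u)\|\le C\delta|u|^{r-k}.$$
For uniform visits, $G(u)$ equals $1-u$ times the second moment matrix at lag $u$. Integrating the last bound gives (A3).

Condition on the visit times. Let $u_1,\dots,u_N$, with $N=nML$, be all the within-subject lags $T_j-S_k$. With probability tending to one, visits of the same type within each subject are at least $n^{-2}$ apart, and
$$\#\{i:|u_i|\le h\}\le8Nh\qquad\text{for all }h\in[n^{-1/(2r+1)},1].$$
The second claim follows from Chebyshev's inequality and a union bound over dyadic $h$. We work on this event. For any one of the geometric sequences and real numbers $c_h$, it implies
$$\sum_i\Big\{\sum_hc_h\phi_h(u_i)\Big\}^2\le C\delta^2n\sum_hh^{2r+1}c_h^2,\tag{A.5}$$
because $\min(h,h')/(hh')^{1/2}$ decays geometrically along the sequence.

On this event, the serial correlation matrices $K_T$ and $K_S$ of a subject's visits are at least $I/4$. Take $ML$ independent Gaussian pairs $(A_{jk},B_{jk})$ with identity marginal covariances and cross-covariances $4(ML)^{1/2}\mathcal C(T_j-S_k)$. Form
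$$(4L)^{-1/2}\sum_kA_{jk},\qquad(4M)^{-1/2}\sum_jB_{jk},$$
and add independent Gaussian noise with covariances $(K_T-I/4)\otimes I$ and $(K_S-I/4)\otimes I$. The result has the law of the subject's data. This operation does not depend on the hypothesis. It therefore suffices to bound divergences for $N$ independent pairs.

We shall construct a null hypothesis with $\beta_1=0$ and an alternative with a fixed value $\beta_1\ne0$. Each may be a mixture. Their Kullback–Leibler divergence for the pairs will be at most $C\delta^2+o(1)\le1/8$. By Pinsker's inequality and the usual testing argument, every estimator then errs by at least $|\beta_1|/2$, with probability at least $1/3$, under some law in the mixtures.

#### Step 2. The basic bound

Take $h=n^{-1/(2r+1)}$. Let the cross-covariance of $X_1$ and $Z_1$ be $\phi_1(u)$. Let that of $Y$ and $Z_1$ be zero under the null and $\phi_h(u)$ under the alternative. All others vanish.

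The alternative has $|\beta_1|=\delta^2h^r/(1-\delta^2)$. The divergence is at most $C\sum_i\phi_h(u_i)^2\le C\delta^2$. This proves the lower bound $cn^{-r/(2r+1)}$.

#### Step 3. The chain

We treat two cases together. In case I, $d_0=q$. In case II, $d_0=\min(p-1,q)$. By Step 2 we may assume $\lambda_n(d_0)\ge1$, so $n/(\log n)^2\le d_0\le n$. Set
$$R=2\Big\lfloor\frac{\log_2n}{100(2r+1)}\Big\rfloor,\qquad\zeta=2^{-(2r+1)},\qquad h_*=(d_0/n)^{1/(r+1)}.$$
Then $\zeta^{-R}\le n^{1/50}$. Put $\rho_0=0$ in case I and $\rho_0=\delta h_*^r$ in case II, and let $\iota=\rho_0/32$.

Define $h_X$, $h_Y$ and $\tau$ by
$$h_X^{2r+1}=n^{-1/4},\qquad\frac{n^2}{d_0}(h_Xh_Y)^{2r+1}\zeta^RRe^{4\iota R}=1,\qquad\tau=\frac n{d_0}h_X^{2r+1}.\tag{A.6}$$
We have $\tau=n^{-1/4+o(1)}$ and $h_Y^{2r+1}\le n^{-0.73}$. Also $(h_Y2^{-R})^{2r+1}\ge n^{-0.77-o(1)}$, so all bandwidths below are in the range allowed by Step 1.

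Index vectors and matrices by $a,b\in\{0,\dots,R\}$. For even $a$, let
$$m_X(u)_a=\phi_{h_X2^{-a}}(u),\qquad m_Y(u)_a=\phi_{h_Y2^{-(R-a)}}(u),$$
and let the odd entries vanish. In case I put $\Phi=0$. In case II put
$$\Phi(u)_{ab}=-\phi_{h_*2^{-|a-b|}}(u)\,1\{a-b\text{ is odd}\}.$$

Let $w\in\mathbb R^{2d_0}$ consist of $X_2,\dots,X_{d_0+1}$ and $Z_1,\dots,Z_{d_0}$. In case I, use artificial independent standard normal variables for its first half. Draw $\Gamma=(v_0,\dots,v_R)$ as follows. The odd columns form a uniformly random orthonormal frame in the first half of the coordinates. The even columns form an independent such frame in the second half.

At lag $u$, the alternative specifies
$$\operatorname{cov}(w)=I+\Gamma\Phi(u)\Gamma^T,\quad\operatorname{cov}(w,X_1)=\Gamma m_X(u),\quad\operatorname{cov}(w,Y)=\Gamma m_Y(u).$$
All remaining cross-covariances vanish. The null is the same with $m_Y=0$, so it has $\beta_1=0$. Both have the form required in Step 1.

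Under the alternative, the FWL theorem gives, with all quantities evaluated at $u=0$,
$$\beta_1=-\frac{m_X^T(I+\Phi)^{-1}m_Y}{1-m_X^T(I+\Phi)^{-1}m_X}.$$
This does not depend on $\Gamma$. Every term of $(I+\Phi)^{-1}=\sum_k(-\Phi)^k$ is entrywise nonnegative.

Keep only the increasing chains $a_0<\dots<a_k$ with odd increments and with $a_0$ and $k$ even. Each contributes $\delta^2(h_Xh_Y2^{-R})^r\rho_0^k$. For even $k\le R$, their number is
$$\binom{(R+k)/2+1}{k+1}\ge\binom{R/2+1}{k+1}.$$
For $\rho_0>0$,
$$\sum_{k\text{ even}}\binom{R/2+1}{k+1}\rho_0^k=\frac{R/2+1}{2\rho_0}\int_{-\rho_0}^{\rho_0}(1+s)^{R/2}ds\ge\frac R8e^{\rho_0R/8},$$
and the final bound also holds for $\rho_0=0$. Using (A.6), we obtain
$$|\beta_1|\ge c\delta^2n^{-r/(2r+1)}\lambda_n(d_0)^{(r+1)/(2r+1)}e^{\rho_0R/16}.\tag{A.7}$$
The two cases give the two terms in the theorem. It remains to bound the divergence.

#### Step 4. Posterior draws have small overlap

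From now on, work with the independent pairs $O_i=(y_i,x_i,w_i)$ under the alternative mixture, where $x_i$ is the value of $X_1$. The unused coordinates are independent noise and can be discarded. Let $\Phi_i,m_{Xi},m_{Yi}$ be the quantities of Step 3 at $u_i$, multiplied by $4(ML)^{1/2}$. Put
$$P_i=m_{Xi}m_{Xi}^T+m_{Yi}m_{Yi}^T,\qquad\pi_i=\operatorname{tr}P_i .$$
For small $\delta$, (A.5) and $r\ge1$ give
$$\sum_i\|\Phi_i\|^2\le d_0/128,\quad\sum_i\pi_i\le d_0\tau,\quad\|\Phi_i\|\le1/10,\quad\pi_i\le n^{-1/6}.\tag{A.8}$$

Write $\bar\Gamma=\operatorname{diag}(I_2,\Gamma)$. Given $\Gamma$, the covariance of $O_i$ is $I+\Delta$, where $\Delta=\bar\Gamma\bar\Phi_i\bar\Gamma^T$. Here $\bar\Phi_i$ is $\Phi_i$ bordered by $m_{Yi}$ and $m_{Xi}$, with a zero $2\times2$ corner.

Take two frames $\Gamma_1,\Gamma_2$, with overlap $\Omega=\Gamma_1^T\Gamma_2$. Let $\mathcal L_1,\mathcal L_2$ be the likelihood ratios of $O_i$ relative to the standard normal law. Multiplication of Gaussian densities shows that $\mathcal L_1\mathcal L_2$ times the standard normal density equals
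$$\mathcal A_i\times\text{the density of }N\{0,(I+\Delta_1)(I-\Delta_2\Delta_1)^{-1}(I+\Delta_2)\},\tag{A.9}$$
where $\mathcal A_i=\det(I-\Delta_1\Delta_2)^{-1/2}$.

The matrix $\Delta$ only links the $Z$ coordinates to the others. Writing $ee$ for the block with even indices, it follows that
$$\mathcal A_i=\det\{I-(P_i+\Phi_i\Omega\Phi_i)_{ee}\Omega_{ee}^T\}^{-1}.$$
The subtracted matrix has operator norm at most $1/2$. Bounding its nuclear norm gives
$$|\log\mathcal A_i|\le2(\pi_i\|\Omega\|_F+\|\Phi_i\|^2\|\Omega\|_F^2).\tag{A.10}$$
In particular, $\mathcal A_i\le C^R$.

**Lemma 2.** *If $\Gamma_1,\Gamma_2$ are independent posterior draws given any fixed subset of the pairs, then*
$$P(\|\Omega\|_F>128\tau)\le2\exp(-d_0\tau^2).$$

*Proof.* We first bound a prior moment. Let $\mathcal N$ be a $d_0\times k$ standard Gaussian matrix with $k\le R+1$. Its polar factor $F$ is a uniform frame, and $E(\mathcal N\mid F)=\sigma F$ for a scalar $\sigma$. This scalar is at least the expected smallest singular value of $\mathcal N$. That expectation is at least $d_0^{1/2}-k^{1/2}\ge d_0^{1/2}/2$ (Davidson and Szarek, 2001, Theorem II.13).

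For a fixed $k$-frame $F'$, Jensen's inequality gives
$$E\exp(d_0\|F^TF'\|_F^2/16)\le E\exp(\|\mathcal N^TF'\|_F^2/4)=2^{k^2/2}.$$
Thus independent prior draws satisfy $E\exp(d_0\|\Omega\|_F^2/16)\le2^{(R+1)^2}$.

On the event $B=\{\|\Omega\|_F>128\tau\}$, (A.8) and (A.10) imply, for the given subset,
$$\sum_i\log\mathcal A_i\le d_0\|\Omega\|_F^2/32\le d_0\|\Omega\|_F^2/16-512d_0\tau^2.$$
Split according to whether the mixture likelihood ratio of that subset is at most $z=\exp(-d_0\tau^2)$. The first part has probability at most $z$. Bayes' formula bounds the second part and gives
$$P(B)\le z+z^{-1}E_{\rm prior}\Big(1_B\prod_i\mathcal A_i\Big)\le2z,$$
since $d_0\tau^2=n^{1/2+o(1)}\gg R^2$. ∎

Let a hat denote posterior expectation given all pairs, and put $Q=E(\hat\Gamma^T\hat\Gamma)$. Define $Q^{(i)}$ in the same way with pair $i$ left out. These matrices are expected overlaps, so Lemma 2 bounds their norms by $C\tau$. Jensen's inequality gives $Q^{(i)}\preceq Q$. Their entries between indices of opposite parity vanish.

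#### Step 5. Leaving out one pair

Define
$$f_i=\Gamma^Tw_i,\quad\mu_i=m_{Xi}x_i+m_{Yi}y_i,\quad\Sigma_i=I+\Phi_i-P_i,\quad\xi_i=\Sigma_i^{-1}(f_i-\mu_i).$$
Given $(\Gamma,x_i,y_i)$, the vector $f_i$ has law $N(\mu_i,\Sigma_i)$. In particular, $\xi_i$ is independent of $(x_i,y_i)$. Put $\Xi_i=E(\hat\xi_i\hat\xi_i^T)$.

**Lemma 3.** $\|\Xi_i-Q^{(i)}\|\le\tau n^{-1/13}$ *for every $i$.*

*Proof.* Let $\langle\cdot\rangle$ denote posterior averaging given the other pairs. Under $E_0$, those pairs keep their true law and $O_i$ is an independent standard normal vector. Put $\bar{\mathcal L}=\langle\mathcal L\rangle$. Bayes' formula gives
$$\hat\xi_i=\langle\xi_i\mathcal L\rangle/\bar{\mathcal L},\qquad\Xi_i=E_0(\bar{\mathcal L}\hat\xi_i\hat\xi_i^T).$$

The vector $\xi_i$ consists of the last $R+1$ entries of $(I+\bar\Phi_i)^{-1}\bar\Gamma^TO_i$. Under the normal law in (A.9), the cross moment of its two versions is the corresponding block of
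$$\bar\Gamma_1^T(I-\Delta_2\Delta_1)^{-1}\bar\Gamma_2=\sum_{k\ge0}\bar\Omega(\bar\Phi_i\bar\Omega^T\bar\Phi_i\bar\Omega)^k,\qquad\bar\Omega=\operatorname{diag}(I_2,\Omega).$$
This block is $\Omega+O(\|\Omega\|^2)$, because every term with $k\ge1$ begins and ends with $\bar\Omega$. Lemma 2 and (A.10) now yield
$$E_0(\bar{\mathcal L}^2\hat\xi_i\hat\xi_i^T)=Q^{(i)}+O(\tau^2),\qquad E_0(\bar{\mathcal L}-1)^2\le C\tau(\pi_i+\tau).$$

It remains to bound $E_0(|\bar{\mathcal L}-1|\bar{\mathcal L}|\hat\xi_i|^2)$. By the Cauchy–Schwarz inequality, the part with $|\hat\xi_i|\le\log n$ is at most
$$C\log n\,\{\tau(\pi_i+\tau)\}^{1/2}(R\tau)^{1/2}\le\tau n^{-1/12+o(1)}.$$
For the other part, use the convex function $F(\xi)=2\{|\xi|^2-(\log n)^2/2\}_+$. Jensen's inequality bounds this part by
$$E_0\langle(\mathcal L_1+\mathcal L_1\mathcal L_2)F(\xi_i^{(1)})\rangle,$$
where $\xi_i^{(1)}$ is computed from $\Gamma_1$. Under both Gaussian laws involved, $\xi_i^{(1)}$ is centered with bounded covariance norm in dimension $R+1=O(\log n)$. The expression is therefore at most $C^R\exp\{-c(\log n)^2\}$, which is negligible. ∎

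#### Step 6. Decay along the chain

Up to a constant, the log-likelihood of $\Gamma$ is
$$l(\Gamma)=\tfrac12\sum_i\{|f_i|^2-(f_i-\mu_i)^T\Sigma_i^{-1}(f_i-\mu_i)\}.$$
Put $e_i=f_i-\xi_i=(\Phi_i-P_i)\xi_i+\mu_i$. The gradient $\partial_al$ in $v_a$ is $\sum_ie_{ia}w_i$, restricted to the half of the coordinates that contains $v_a$.

The prior is invariant under rotations of that half. Rotate in the plane of coordinates $j,k$, and differentiate the integral of $v_{a,k}e^{l}$ at angle zero. Summing over $k\ne j$ gives
$$(d_0-1)\hat v_a=E\Big\{\partial_al-\sum_{b\equiv a\ (\mathrm{mod}\ 2)}(v_a^T\partial_bl)v_b\ \Big|\ \text{data}\Big\}.$$
Taking the inner product with $\hat v_a$ and then expectations,
$$(d_0-1)Q_{aa}=\sum_iE(\hat f_{ia}\hat e_{ia})-\sum_{b\equiv a}E\Big\{(\hat v_a^Tv_b)\sum_if_{ia}e_{ib}\Big\}.\tag{A.11}$$

Given $\Gamma$, the variables $f_{ia}e_{ib}$ are independent across $i$. Their means are $(\Phi_i)_{ab}=0$ for $b\equiv a$, and their variances are at most $C(\|\Phi_i\|^2+\pi_i)$. Also $E(\hat v_a^Tv_b)^2\le E\Omega_{ab}^2\le C\tau^2$. Hence the last sum in (A.11) is $O(R\tau d_0^{1/2})$.

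Since $\mu_i$ is observed and uncorrelated with $\xi_i$,
$$E(\hat f_i\hat e_i^T)=\Sigma_i\Xi_i(\Phi_i-P_i)+P_i .$$
Apply Lemma 3. The diagonal of $Q^{(i)}\Phi_i$ vanishes by parity, and $\Phi_iQ^{(i)}\Phi_i\preceq\Phi_iQ\Phi_i$. Using (A.8) and $N/d_0=n^{o(1)}$, we obtain
$$(d_0-1)Q_{aa}\le\sum_i(\Phi_iQ\Phi_i+P_i)_{aa}+Cd_0\tau n^{-1/14}.$$

Now use $|Q_{ab}|\le(Q_{aa}Q_{bb})^{1/2}$ and (A.5). In case II, the sum involving $\Phi_i$ is at most
$$C\delta^2nh_*^{2r+1}\sum_{b\ne a}\zeta^{|a-b|}Q_{bb},$$
and $C\delta^2nh_*^{2r+1}=C\delta\rho_0d_0\le\iota(d_0-1)$ for small $\delta$. In case I it vanishes. The contribution of $m_X$ is at most $C\delta^2d_0\tau\zeta^a$. The contribution of $m_Y$ and the remainder are both $o(d_0\tau\zeta^R)$. Thus
$$Q_{aa}\le2\tau\zeta^a+\iota\sum_{b\ne a}\zeta^{|a-b|}Q_{bb}.$$

Let $Q_*=\max_aQ_{aa}/\{\tau\zeta^a(1+4\iota)^a\}$. We have $\iota\sum_{b<a}(1+4\iota)^b\le(1+4\iota)^a/4$ and $\zeta^2(1+4\iota)\le1/2$. These bound the sums over $b<a$ and $b>a$, giving $Q_*\le2+(1/4+\iota)Q_*$. Consequently
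$$Q_{aa}\le4\tau\zeta^ae^{4\iota R},\qquad0\le a\le R.\tag{A.12}$$

#### Step 7. The divergence

The variables other than the $y_i$ have the same joint law under both hypotheses. Under the null, the $y_i$ are standard normal and independent of each other and of everything else. Let $\mathcal G_i$ denote all data except $y_i$. The chain rule and convexity bound the divergence of the alternative from the null by
$$\sum_iE\,\mathrm{KL}\{\operatorname{law}(y_i\mid\mathcal G_i)\,\|\,N(0,1)\}.$$

Given $(\Gamma,\mathcal G_i)$, the variable $y_i$ has law $N(\nu_i,1-s_i)$, where $\nu_i\sim N(0,s_i)$ and $s_i\le2|m_{Yi}|^2$. Differentiating the joint log-density in $y_i$ gives
$$\frac{y_i-\nu_i}{1-s_i}=y_i-m_{Yi}^T\xi_i,\qquad\text{so}\qquad\nu_i=s_iy_i+(1-s_i)m_{Yi}^T\xi_i .$$

Bound each divergence by the chi-square divergence and expand in orthonormal Hermite polynomials of $y_i$. The term of degree one is
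$$E\{E(\nu_i\mid\mathcal G_i)\}^2\le E\hat\nu_i^2\le s_i^2+m_{Yi}^T\Xi_im_{Yi}.$$
By Mehler's formula and Jensen's inequality, the term of degree $k\ge2$ is at most $s_i^k$. Lemma 3 therefore bounds the total divergence by
$$\sum_i\{m_{Yi}^TQm_{Yi}+\tau n^{-1/13}|m_{Yi}|^2+C|m_{Yi}|^4\}.$$

By (A.5), (A.12) and (A.6), the first sum is at most
$$C\delta^2nh_Y^{2r+1}\sum_a\zeta^{R-a}Q_{aa}\le C\delta^2nh_Y^{2r+1}\tau\zeta^RRe^{4\iota R}=C\delta^2 .$$
The second sum obeys the same bound because $n^{-1/13}\le\zeta^R$. The third is at most
$$Cnh_Y^{4r+1}\le Cn^{0.27-(2/3)(0.73)}=o(1).$$
Choose $\delta$ small enough that the total is at most $1/8$. Step 1 and (A.7) complete the proof. ∎
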